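# Convergence of Dynamic Inequality Generation at Fixed Degree for Polynomial Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic inequality generation schemes (DIGS) strengthen a semidefinite relaxation of fixed degree by adding one polynomial inequality at a time. Their optimality was previously established for special binary programs. We show that their bounds converge almost surely to the global optimal value on every feasible polynomial program with explicit box constraints, provided that the master objective receives an arbitrarily small random perturbation at each iteration. This holds for the general scheme DIGS-A when the degree of the relaxation exceeds that of the objective. It holds without excess degree for the binary scheme DIGS-B, which we extend to continuous variables, and it holds in degree two for the non-negative scheme DIGS-A⁺. For fixed dimension, degree and perturbation radius, the expected number of iterations is polynomial in $1/\epsilon$, where $\epsilon$ is a tolerance on both objective and constraints. Examples show that neither the degree condition for DIGS-A nor the perturbation can simply be dropped.

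**Keywords** Polynomial programming · Binary polynomial programming · Semidefinite programming · Inequality generation · Convergence

## 1 Introduction

A polynomial program asks for the minimum of a polynomial over a set described by polynomial inequalities. The hierarchies of Lasserre [15] and Parrilo [21] bound this minimum using sum-of-squares (SOS) certificates. Under an Archimedean assumption, Putinar's theorem [22] makes Lasserre's bounds converge. However, the degree of the certificates has to grow, and the semidefinite programs grow with it.

Ghaddar, Vera, and Anjos [8] proposed to fix the degree and enlarge the set of constraints instead. In their dynamic inequality generation scheme, a master problem computes a bound and a subproblem finds a valid inequality that cuts off the dual solution of the master. They gave three versions: DIGS-A for general programs, DIGS-A⁺ for non-negative variables, and DIGS-B for binary variables.

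The optimality results [8, Theorems 1 and 2] concern DIGS-B on a set $D\cap\{-1,1\}^n$. They assume that the master cone already contains every polynomial of the relevant degree that is non-negative on $D$. This hypothesis is intractable in general. It also makes the master exact before any inequality is added: a dual solution is then a mixture of points of $D$, and the equations $x_j^2=1$ force these points to be binary. A linear programming variant of DIGS-B is shown to terminate in [8, Theorem 3]. No convergence theorem is given for continuous variables, and DIGS-A⁺ stops at a wrong value in [8, Example 5].

Other methods also avoid large semidefinite blocks. They include the lift-and-project procedures of Lovász and Schrijver [18] and of Balas, Ceria, and Cornuéjols [2], and the successive convex relaxations of Kojima and Tunçel [13,14]. More recent ones are bounded-degree hierarchies [6,16] and the disjunctive SOS method of Ahmadi, Dash, Hua, and Stellato [1]. To our knowledge, none of these gives convergence of DIGS; see Section 3.3.

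In this paper we prove that a small random perturbation of the master objective makes DIGS converge on all feasible programs with box constraints (Theorem 1). We need the relaxation degree $r$ to exceed the degree of the objective for DIGS-A, and we need $r=2$ for DIGS-A⁺. The subproblems are those of [8], and at most one inequality is added per iteration.

The main step is a local statement: if the subproblem cannot improve the bound for any objective near $f$, then the bound for $f$ is exact (Theorem 2). In particular, with box constraints and $\deg f<r$, the degree-$r$ Lasserre relaxation is exact for $f$ whenever degrees $r$ and $r+2$ give the same bounds in a neighborhood of $f$.

The rest of this section fixes the notation. Section 2 proves convergence, gives a deterministic variant (Theorem 3), and shows that DIGS-A can stall forever when $\deg f=r$ (Example 1). Section 3 treats binary programs, where Theorem 4 replaces the hypothesis of [8, Theorems 1 and 2] by the requirement that the dual solution be an extreme point.

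### 1.1 Polynomial Programming

Let $\mathbf R_r[x]$ denote the real polynomials of degree at most $r$ in $n$ variables, and let $\Sigma_r$ be the SOS polynomials among them. We write $\|q\|$ for the sum of the absolute values of the coefficients of $q$. We write $|q|_1$ and $|q|_2$ for the $\ell_1$ and $\ell_2$ norms of its $N=\binom{n+r}{r}-1$ non-constant coefficients. The problem is

$$\rho=\min\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n: g(x)\ge0\ \ \forall g\in G_0\},$$

where $G_0$ is finite and equations are written as pairs of inequalities. The following is assumed throughout.

**Assumption 1** *We have $r\ge2$, $\{f\}\cup G_0\subset\mathbf R_r[x]$, $\|f\|\le1$ and $S\ne\emptyset$. The set $G_0$ contains $1$ and the box constraints $1\pm x_j$, $1-x_j^2$ for $j=1,\dots,n$.*

A feasible program with known bounds on its variables takes this form after scaling and adding redundant constraints. For $\epsilon>0$ put

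$$S_\epsilon=\{x\in[-1,1]^n: g(x)\ge-\epsilon\|g\|\ \ \forall g\in G_0\},\qquad \rho_\epsilon=\min_{x\in S_\epsilon}f(x).$$

By compactness, $\rho_\epsilon\uparrow\rho$ as $\epsilon\downarrow0$.

Let $\mathcal P_r(S)$ be the cone of polynomials in $\mathbf R_r[x]$ that are non-negative on $S$. A finite set $G$ with $G_0\subseteq G\subseteq\mathcal P_r(S)$ is called *admissible*. Its truncated quadratic module is $\mathcal K_G^r=\sum_{g\in G}g\,\Sigma_{r-\deg g}$.

### 1.2 Master Problems and Subproblems

Each scheme is specified by a master cone $C_G$ and a set $D_G$ of inequalities that the subproblem can generate.

**DIGS-A.** Here we assume $\deg f<r$; the constraints may have degree $r$. As in [8, Algorithm 2], and for both parities of $r$, we take

$$C_G=\mathcal K^r_G,\qquad D_G=\mathcal K_G^{r+2}\cap\mathbf R_r[x].$$

**DIGS-B.** Let $J=\{j:x_j^2-1\in G_0\}$ index the binary variables. Put $I_j=(1-x_j^2)\mathbf R_{r-1}[x]$ for $j\in J$ and $I_j=\{0\}$ otherwise. We take

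$$C_G=\mathcal K_G^r+\sum_{j\in J}(1-x_j^2)\mathbf R_{r-2}[x],\qquad D_G=\bigcup_{j=1}^n\big((1+x_j)C_G+(1-x_j)C_G+I_j\big)\cap\mathbf R_r[x].$$

If all variables are binary, these are the cones of [8, Algorithm 4]. We allow any $J$, including $J=\emptyset$.

**DIGS-A⁺.** Here we assume $r=2$ and $x_1,\dots,x_n\in G_0$. Let $\mathbf R_k^+[x]$ be the polynomials in $\mathbf R_k[x]$ with non-negative coefficients. Put $\mathcal{CP}^k_G=\sum_{g\in G}g\,(\Sigma_{k-\deg g}+\mathbf R^+_{k-\deg g}[x])$ and $L=1+x_1+\dots+x_n$. As in [8, Algorithm 3], we take

$$C_G=\mathcal{CP}^2_G,\qquad D_G=\{p\in\mathbf R_2[x]:Lp\in\mathcal{CP}^3_G\}.$$

Write $x_0=1$. Then $x_iC_G\subseteq\mathcal{CP}^3_G$ for $i=0,\dots,n$. Indeed, only constant $g$ have non-constant SOS multipliers in $\mathcal{CP}^2_G$, and $x_i\in G$.

In all three schemes $D_G$ is closed under non-negative scaling, and

$$\mathcal K^r_G\subseteq C_G\subseteq D_G\subseteq\mathcal P_r(S),\qquad D_G+C_G\subseteq D_G. \tag{1}$$

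For $q\in\mathbf R_r[x]$ define

$$h_G(q)=\sup\{\lambda:q-\lambda\in C_G\},\qquad h_G^+(q)=\sup\{\lambda:q-\lambda\in D_G\},\qquad \Delta_G=h_G^+-h_G .$$

Thus $h_G(q)$ is the master bound for the objective $q$, and $\Delta_G(q)\geq 0$ is the largest improvement that one generated inequality of the form $q-\lambda$ can certify. The dual feasible set of the master is

$$\mathcal Y_G=\{Y:\mathbf R_r[x]\to\mathbb R\text{ linear}:\ Y(1)=1,\ Y\ge0\text{ on }C_G\}.$$

We omit the subscript $G$ when it is fixed.

## 2 Perturbed Dynamic Approximation of Polynomial Programs

Fix a radius $0<\delta\le1$, and let

$$U=\{\xi\in\mathbf R_r[x]:\xi(0)=0,\ \|\xi\|\le\delta\},\qquad \mathcal B=\{q\in\mathbf R_r[x]:|q-f|_1\le\delta\}.$$

Algorithm 1 chooses the point to be separated by optimizing a perturbed objective. The generated inequalities remain valid for $S$, and the reported bounds refer to $f$ itself.

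> **Algorithm 1** Perturbed DIGS
>
> **Require:** $f$, $G_0$, $r$, $\delta$, and one of the schemes of Section 1.2
>
> **for** $s=0,1,2,\dots$ **do**
> 1. Report the bound $\nu_s=h_{G_s}(f)$.
> 2. Draw $\xi_s$ uniformly from $U$, independently of the past.
> 3. Let $Y_s$ minimize $Y(f+\xi_s)$ over $Y\in\mathcal Y_{G_s}$.
> 4. Let $\alpha_s=\inf\{Y_s(p):p\in D_{G_s},\ |p|_2\le1\}$.
> 5. If $\alpha_s<0$, choose $p_s$ feasible in step 4 with $Y_s(p_s)\le\alpha_s/2$ and set $G_{s+1}=G_s\cup\{p_s\}$. Otherwise set $G_{s+1}=G_s$.

The choices left open may be made by any measurable rule. The factor $1/2$ allows the subproblem to be solved inexactly, so its infimum need not be attained. For $0<\epsilon\le\delta$ put

$$\tau(\epsilon)=\frac{\delta^2\epsilon^3}{500\,(n+1)^3r^4}.$$

**Theorem 1** *Under Assumption 1, run Algorithm 1 with DIGS-A (where $\deg f<r$), with DIGS-B, or with DIGS-A⁺ (where $r=2$ and $x_1,\dots,x_n\in G_0$). Then:*

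1. *$\nu_s\uparrow\rho$ almost surely.*
2. *For $0<\epsilon\le\delta$, the first index $T_\epsilon$ with $\nu_{T_\epsilon}\ge\rho_\epsilon-\epsilon$ satisfies*
$$\mathbb E\,T_\epsilon\le\big(136\sqrt N/\tau(\epsilon)^2\big)^N .$$
3. *$\mathbb E[\rho-\nu_s]=O(s^{-\kappa})$ for some $\kappa>0$ depending on the instance.*

No constraint qualification, convexity or uniqueness of the minimizer is required. In particular, Theorem 1 applies to DIGS-A⁺ on [8, Example 5] once the redundant box constraints are included. The proof occupies Sections 2.1–2.3.

### 2.1 Basic Estimates

We first show that a dual solution with small variances is close to a point evaluation.

**Lemma 1** *Let $G$ be admissible.*

1. *$\|q\|\pm q\in\mathcal K_G^r$ for every $q\in\mathbf R_r[x]$.*
2. *Let $Y\in\mathcal Y_G$, $a_j=Y(x_j)$ and $V_j=Y((x_j-a_j)^2)$. Then $a\in[-1,1]^n$, and for every $q\in\mathbf R_r[x]$,*
$$|Y(q)-q(a)|\le\binom r2\|q\|\max_jV_j .$$

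*Proof* We claim that for affine $\ell,\ell'$ and $|\alpha|\le r-2$,

$$\ell^2+\ell'^2\pm2\ell\ell'x^\alpha\in\mathcal K^r_G. \tag{2}$$

Write $x^\alpha=z\,x^\beta x^\gamma$ with $|\beta|,|\gamma|\le\lfloor r/2\rfloor-1$. Here $z=1$, except when $r$ is odd and $|\alpha|=r-2$, in which case $z$ is a variable. With $A=\ell x^\beta$ and $B=\ell'x^\gamma$,

$$A^2+B^2\pm2zAB=\tfrac12(1+z)(A\pm B)^2+\tfrac12(1-z)(A\mp B)^2\in\mathcal K_G^r .$$

By telescoping, $\ell^2-A^2$ is a sum of terms $(\ell x^{\beta'})^2(1-x_i^2)$ with $|\beta'|<|\beta|$. So it lies in $\mathcal K^r_G$, and so does $\ell'^2-B^2$. Adding these three polynomials gives (2).

Every monomial of degree at most $r$ has the form $\ell\ell'x^\alpha$ with $\ell,\ell'\in\{1,x_1,\dots,x_n\}$ and $|\alpha|\le r-2$. Since $1-\ell^2$ and $1-\ell'^2$ lie in $\mathcal K_G^r$, part 1 follows from (2). It implies $a\in[-1,1]^n$.

For part 2, put $w_i=x_i-a_i$. For $k\le r$ we have

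$$x_{i_1}\cdots x_{i_k}=a_{i_1}\cdots a_{i_k}+\sum_{l=1}^ka_{i_1}\cdots a_{i_{l-1}}\,w_{i_l}\,x_{i_{l+1}}\cdots x_{i_k}.$$

Apply the same identity to each tail $x_{i_{l+1}}\cdots x_{i_k}$. The monomial becomes its value at $a$, plus a linear form in $w$, plus $\binom k2$ terms $c\,w_iw_jx^\alpha$ with $|c|\le1$ and $|\alpha|\le r-2$. Now $Y(w_i)=0$, and (2) gives $|Y(w_iw_jx^\alpha)|\le(V_i+V_j)/2$. Summing over the monomials of $q$ finishes the proof. □

By part 1, the constant $1$ is an interior point of $C_G$. Together with (1) and $S\ne\emptyset$, this has the following consequences:

- $\mathcal Y_G$ is non-empty and compact, and $|Y(q)|\le\|q\|$ for $Y\in\mathcal Y_G$.
- Conic duality gives $h_G(q)=\min_{Y\in\mathcal Y_G}Y(q)$.
- $h_G$ and $h_G^+$ are finite, positively homogeneous, and 1-Lipschitz for $\|\cdot\|$.
- $\Delta_G$ is 2-Lipschitz and is unchanged when a constant is added to its argument.

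The next lemma is all that we need from the subproblems.

**Lemma 2** *Let $q\in\mathbf R_r[x]$, and let $p_i\in\mathbf R_r[x]$ satisfy $h(p_i)\ge0$. Then $h^+(q)\ge0$ in each of the following cases:*

- *for DIGS-A, if $q=\sum_i\sigma_ip_i$ with $\sigma_i\in\Sigma_2$;*
- *for DIGS-B, if $q=(1+x_j)p_1+(1-x_j)p_2$;*
- *for DIGS-A⁺, if $Lq=\sum_{i=0}^nx_ip_i$.*

*Proof* For $\zeta>0$ we have $p_i+\zeta\in C_G$. Hence $D_G$ contains $q+\zeta\sum_i\sigma_i$, $q+2\zeta$, or $q+\zeta$, respectively. Let $\zeta\to0$ and use the continuity of $h^+$. □

### 2.2 Stagnation Implies Optimality

DIGS-A can multiply a known inequality only by squares, whereas DIGS-B can multiply it by $1\pm x_j$. The next lemma shows that DIGS-A recovers linear multipliers when it is close to stagnating. This is where the spare degree is used.

**Lemma 3** *Consider DIGS-A. Let $P\in\mathbf R_{r-1}[x]$ satisfy $h(P)\ge0$, let $0<t\le1/2$, and put $q_\pm=(1\pm tx_j)P$. Then*
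$$h(q_\pm)\ge-3\omega,\qquad\text{where }\ \omega=\max\{\Delta(q_+),\Delta(q_-)\}.$$

*Proof* Put $z=tx_j$ and $e=\max\{0,-h(q_+),-h(q_-)\}$. From the standard identity $(1-z)^2(1+z)+(1+z)^2(1-z)=2(1-z^2)$ (see, e.g., [19]) we obtain

$$4q_\pm+2e(1+z^2)=(1-z)^2(q_++e)+(1+z)^2(q_-+e)+2(1\pm z)^2P. \tag{3}$$

The left side has degree at most $r$, and $h$ is non-negative at $q_++e$, $q_-+e$ and $P$. By Lemma 2, $h^+\big(q_\pm+\frac e2(1+z^2)\big)\ge0$. Since $h^+$ is 1-Lipschitz,

$$h^+(q_\pm)\ge-\tfrac e2(1+t^2)\ge-\tfrac58e .$$

Thus $-h(q_\pm)\le\frac58e+\omega$. It follows that $e\le\frac58e+\omega$, and so $e\le3\omega$. □

We can now show that an inaccurate bound can always be improved at some nearby objective.

**Theorem 2** *Under Assumption 1, consider any of the three schemes, with the hypotheses stated for it in Section 1.2. Let $G$ be admissible and $0<\epsilon\le\delta\le1$. If $h_G(f)<\rho_\epsilon-\epsilon$, then*
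$$\max_{q\in\mathcal B}\Delta_G(q)\ge\tau(\epsilon).$$
*In particular, if $\Delta_G$ vanishes on a neighborhood of $f$ in $\mathbf R_r[x]$, then $h_G(f)=\rho$.*

*Proof* Put $\theta=\epsilon/r^2\le1/4$ and $\eta=\epsilon/(8(n+1))$. Let $\Lambda=1$ for DIGS-A and DIGS-B, and let $\Lambda=L/(n+1)$ for DIGS-A⁺. Set $\phi_i=x_i\Lambda$ for $i=0,\dots,n$, so that $\|\phi_i\|=1$.

*Step 1: a dual point with a large variance.* Let $Y$ minimize

$$Z(f)-\eta\sum_{i=0}^nZ(\phi_i)^2$$

over $Z\in\mathcal Y_G$. Comparison with a minimizer of $Z(f)$ gives $Y(f)\le h(f)+\epsilon/8$.

Let $a$ and $V_j$ be as in Lemma 1, and suppose that $V_j\le\theta$ for all $j$. Then $|Y(q)-q(a)|\le\epsilon\|q\|/2$ for all $q\in\mathbf R_r[x]$. Hence $a\in S_\epsilon$ and $\rho_\epsilon\le f(a)\le h(f)+5\epsilon/8$, contrary to the hypothesis. We may therefore fix $j$ with $V_j>\theta$.

Put $y_i=Y(\phi_i)$. Then $y_0>0$ and $|y_j|\le y_0$. This is clear if $\Lambda=1$. For DIGS-A⁺ it holds because the variables $x_i$ and the products $(1\pm x_j)\Lambda$ lie in $C_G$. Let $b=y_j/y_0$ and $v=x_j-b$. Then

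$$|b|\le1,\qquad Y(\Lambda v)=0,\qquad Y(v^2)\ge V_j>\theta .$$

If $\Lambda=1$, we also have $Y(x_jv)=Y(v^2)$.

*Step 2: a family of inequalities known to the master.* Define

$$p=f-2\eta\sum_{i=0}^ny_i\phi_i-c,\qquad P_u=p+2\eta u\Lambda v+2\eta u^2\quad(u\in\mathbb R),$$

where the constant $c$ is chosen so that $Y(p)=0$. Note that $|c|\le1+\epsilon/4$.

Let $Z\in\mathcal Y_G$ and $z_i=Z(\phi_i)$. The choice of $Y$ gives $Z(f)-Y(f)\ge\eta\sum_i(z_i^2-y_i^2)$. Hence

$$Z(p)=Z(f)-Y(f)-2\eta\sum_iy_i(z_i-y_i)\ \ge\ \eta\sum_i(z_i-y_i)^2\ \ge\ \tfrac\eta2Z(\Lambda v)^2 .$$

The last step uses $Z(\Lambda v)=(z_j-y_j)-b(z_0-y_0)$ and the Cauchy–Schwarz inequality. Therefore $Z(P_u)\ge\frac\eta2(Z(\Lambda v)+2u)^2\ge0$ for every $Z\in\mathcal Y_G$, that is,

$$h(P_u)\ge0\quad\text{for all }u\in\mathbb R. \tag{4}$$

For $|u|\le1/8$ we also have

$$|P_u-f|_1\le\epsilon/4+4\eta|u|\le\delta/2,\qquad \|P_u\|\le2+\epsilon/2+\eta\le3. \tag{5}$$

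*Step 3: an inequality that the master misses.* We treat the three schemes in turn.

For DIGS-B, take $u=\theta/2$ and

$$q=\tfrac12(1+x_j)P_{-u}+\tfrac12(1-x_j)P_u=p+2\eta u^2-2\eta u\,x_jv .$$

Then $|q-f|_1\le\epsilon/4+4\eta u$, so $q\in\mathcal B$. By (4) and Lemma 2, $h^+(q)\ge0$. On the other hand, $h(q)\le Y(q)\le2\eta u(u-\theta)$. Thus $\Delta(q)\ge\eta\theta^2/2\ge\tau(\epsilon)$.

For DIGS-A⁺, take $u=\theta/(2(n+1))$ and

$$q=p+2\eta u^2-\frac{2\eta u}{n+1}\,v^2 .$$

Again $|q-f|_1\le\epsilon/4+4\eta u$, so $q\in\mathcal B$. We have $Lq=\sum_{i=0}^nx_ip_i$, where

$$p_0=P_{bu}+2\eta u^2(1-b^2),\qquad p_j=P_{-u},\qquad p_i=p+2\eta u^2\quad(i\ne0,j).$$

By (4) and Lemma 2, $h^+(q)\ge0$. Also $Y(q)\le2\eta u\big(u-\theta/(n+1)\big)$. Thus $\Delta(q)\ge\eta\theta^2/(2(n+1)^2)\ge\tau(\epsilon)$.

For DIGS-A, take $t=\delta/6$ and $u=t\theta/2$. Since $\deg f<r$ and $r\ge2$, we have $P_{\pm u}\in\mathbf R_{r-1}[x]$. By (5), the four polynomials $(1\pm tx_j)P_{\pm u}$, with independent signs, lie in $\mathcal B$. Let $\omega$ be the largest value of $\Delta$ among them. By (4) and Lemma 3, $Y$ is at least $-3\omega$ on each of them. Hence

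$$-3\omega\le\tfrac12Y\big((1+tx_j)P_{-u}+(1-tx_j)P_u\big)=2\eta u^2-2\eta ut\,Y(x_jv)\le-\tfrac12\eta t^2\theta^2 .$$

This gives $\omega\ge\delta^2\epsilon^3/(1728(n+1)r^4)\ge\tau(\epsilon)$.

The last assertion follows by taking $\delta$ small and letting $\epsilon\downarrow0$. □

### 2.3 Convergence

Theorem 2 provides a set of perturbations that lead to a deep cut. The number of deep cuts is limited by the packing argument familiar from Kelley's method [11].

**Lemma 4** *Let $0<\tau\le1$, and let $M_\tau$ be the number of iterations of Algorithm 1 with $\max_{\mathcal B}\Delta_{G_s}\ge\tau$. Then $\mathbb EM_\tau\le(136\sqrt N/\tau^2)^N$.*

*Proof* Call iteration $s$ *deep* if $\alpha_s\le-\tau/4$. If $s$ is deep and $s'>s$, then $Y_s(p_s)\le-\tau/8$ and $Y_{s'}(p_s)\ge0$. Identify each $Y_s$ with its vector of non-constant moments, which lies in $[-1,1]^N$. Since $|p_s|_2\le1$, the vectors $Y_s$ and $Y_{s'}$ are at Euclidean distance at least $\tau/8$. Comparing volumes of balls shows that every run has at most

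$$(1+16\sqrt N/\tau)^N\le(17\sqrt N/\tau)^N$$

deep iterations.

Now condition on the history before $\xi_s$ is drawn, and suppose that $\Delta_{G_s}(f+\xi^*)\ge\tau$ for some $\xi^*\in U$. The set $(1-\frac\tau8)\xi^*+\frac\tau8U$ is contained in $U$ and has probability $(\tau/8)^N$. Its points are within distance $\tau/4$ of $\xi^*$. So if $\xi_s$ falls in this set, then $q=f+\xi_s$ satisfies $\Delta_{G_s}(q)\ge\tau/2$.

For each $\lambda<h^+_{G_s}(q)$, the polynomial $(q-\lambda)/2$ is feasible in step 4, because $|q|_2\le2$. Its objective value is $(h_{G_s}(q)-\lambda)/2$. Hence $\alpha_s\le-\Delta_{G_s}(q)/2\le-\tau/4$, and the iteration is deep.

Thus each iteration counted by $M_\tau$ is deep with conditional probability at least $(\tau/8)^N$. Summing over $s$ gives $(\tau/8)^N\,\mathbb EM_\tau\le(17\sqrt N/\tau)^N$. □

*Proof of Theorem 1* By (1), every $G_s$ is admissible, so $\nu_s$ is non-decreasing and at most $\rho$. Theorem 2 gives $T_\epsilon\le M_{\tau(\epsilon)}$, and Lemma 4 then proves part 2. Applying part 2 along a sequence $\epsilon\downarrow0$ proves part 1.

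For part 3 we use the Łojasiewicz inequality [4, Corollary 2.6.7]. It gives $c_0>0$ and $0<\gamma\le1$ such that $\operatorname{dist}(x,S)\le c_0\epsilon^\gamma$ for all $x\in S_\epsilon$ and $\epsilon\le1$. Since $f$ is Lipschitz on the box, $\rho-\rho_\epsilon+\epsilon\le c_1\epsilon^\gamma$ for some $c_1$. We always have $\rho-\nu_s\le2$. Part 2 and Markov's inequality therefore give, for some $c_2$,

$$\mathbb E[\rho-\nu_s]\le c_1\epsilon^\gamma+2\,\mathbb P(T_\epsilon>s)\le c_1\epsilon^\gamma+c_2\epsilon^{-6N}/s .$$

For large $s$ take $\epsilon=s^{-1/(6N+\gamma)}$. This yields $\kappa=\gamma/(6N+\gamma)$. □

The heuristic of [8, Section 2.1.1] reads a candidate solution from the linear moments of a dual solution. It is asymptotically exact when the minimizer is unique.

**Corollary 1** *In the setting of Theorem 1, suppose that $f$ has a unique minimizer $x^*$ on $S$. Let $Z_s$ be any minimizer of $Z(f)$ over $\mathcal Y_{G_s}$. Then $Z_s(x_j)\to x_j^*$ for all $j$, almost surely.*

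*Proof* By Lemma 4, $\max_{\mathcal B}\Delta_{G_s}\to0$ almost surely. Fix such a run and let $0<\beta\le\delta/2$. Apply Theorem 2 to $(f\pm\beta x_j)/2$ with radius $\delta/4$. By homogeneity it gives $h_{G_s}(f\pm\beta x_j)\to\min_S(f\pm\beta x_j)$. Now

$$\pm\beta Z_s(x_j)\ge h_{G_s}(f\pm\beta x_j)-\nu_s .$$

The right side tends to $\min_S(f\pm\beta x_j)-\rho$. By compactness and uniqueness of $x^*$, this equals $\pm\beta x_j^*+o(\beta)$ as $\beta\downarrow0$. Divide by $\beta$ and let $\beta\downarrow0$. □

### 2.4 A Deterministic Variant

The proof of Theorem 2 uses only a small family of objectives. Searching this family removes the randomness and lowers the exponent from $O(N)$ to $O(n)$. In exchange, the most violated inequality is replaced by one of a prescribed shape.

**Theorem 3** *Under Assumption 1, consider any of the three schemes, with the hypotheses stated for it in Section 1.2. Let $0<\epsilon\le\delta=1$ and $\tau=\tau(\epsilon)$. There is an explicit set $F\subset\mathbf R_r[x]$ with $|F|\le4n(17/\tau)^{n+3}$ and the following property. Start with $G=G_0$. While some $q\in F$ has $\Delta_G(q)\ge\tau/2$, add $q-h_G(q)-\tau/4\in D_G$ to $G$. This procedure stops after at most*
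$$8n(17/\tau)^{n+4}=(2nr/\epsilon)^{O(n)}$$
*additions, and then $\rho_\epsilon-\epsilon\le h_G(f)\le\rho$.*

*Proof* The polynomials in Step 3 of the proof of Theorem 2 are determined by $j$, at most two signs, and the parameters

$$(y_0,\dots,y_n,b,c)\in[-1,1]^{n+2}\times[-2,2].$$

They depend on $G$ in no other way.

On this parameter box $\|p\|\le13/4$, and $p$ is $5/4$-Lipschitz from the maximum norm to $\|\cdot\|$. The terms added to $p$ have norm and Lipschitz constant at most $\eta\le1/16$. The factor $1\pm tx_j$ has norm $7/6$. Hence each polynomial of the family has norm at most $4$ and is 2-Lipschitz in the parameters.

Choose a grid with at most $17/\tau$ values per coordinate such that every parameter vector is within $\tau/8$ of a grid point. Let $F$ consist of the polynomials given by the grid points. If $h_G(f)<\rho_\epsilon-\epsilon$, some member of the family has $\Delta_G\ge\tau$. It is within $\tau/4$ of some $q\in F$, and then $\Delta_G(q)\ge\tau/2$. So the procedure can stop only when $h_G(f)\ge\rho_\epsilon-\epsilon$.

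Each use of $q$ raises $h_G(q)\in[-4,4]$ by at least $\tau/4$. Therefore each $q\in F$ is used at most $32/\tau$ times, which gives the bound. □

For DIGS-A, this is a fixed-degree form of Putinar's theorem under Assumption 1. Every polynomial of degree less than $r$ that is positive on $S$ follows from $G_0$ by a finite chain of SOS identities, each of degree at most $r+2$.

### 2.5 Example

The condition $\deg f<r$ for DIGS-A cannot be weakened to $\deg f\le r$. The failure below occurs for every choice of generated inequalities.

*Example 1* Let $n=1$, $r=2$, $f=x^2$ and

$$G_0=\{1,\ 2\pm x,\ 4-x^2,\ x^2\pm x,\ 2x^2-1\}.$$

Then $S=[-2,-1]\cup[1,2]$ and $\rho=1$. Substituting $2x$ for $x$ and rescaling the polynomials brings this instance under Assumption 1 and commutes with the cones of DIGS-A. We claim that $h_G(f)=1/2$ for every $G$ obtained from $G_0$ by successively adding elements of $\mathcal K^4_G\cap\mathbf R_2[x]$.

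Put $\pi_b=(x-b)^2+x^2-1$. Let $\mathcal Z$ be the set of probability measures $\mu$ on $[-2,2]$ with $\int\pi_b\,d\mu\ge0$ for all $b\in\mathbb R$. In terms of the mean $m$ and the second moment $y$ of $\mu$, this condition reads $y\ge(1+m^2)/2$. Define

$$C=\Big\{p\in\mathbf R_2[x]:\int p\,d\mu\ge0\ \ \forall\mu\in\mathcal Z\Big\}.$$

Then $G_0\subset C$; for $x^2\pm x$ use $y\pm m\ge(1\pm m)^2/2$.

Call a probability measure $\mu$ on $[-2,2]$ *stable* if $\int\ell^2\pi_b\,d\mu\ge0$ for all $b$ and all affine $\ell$. Mixtures of stable measures are stable. Measures supported on $S$ are stable, because $\pi_b\ge0$ there.

We construct a stable measure with mean $m$ and second moment $(1+m^2)/2$ for each $|m|<1$. Put $v=(1-m^2)/2$ and $w=x-m$. The equation $w^2+mw=2$ has two roots $x\in(-2,2)$, one on each side of $m$. Let $\lambda_m$ be the probability measure on these roots with mean $m$. Let $\mu_m$ be the mixture that gives weight $v/2$ to $\lambda_m$ and the remaining weight to the point $m$. Using $w^2=2-mw$ on the roots, we find

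$$\int w\,d\mu_m=0,\quad\int w^2d\mu_m=v,\quad\int w^3d\mu_m=-mv,\quad\int w^4d\mu_m=(m^2+2)v .$$

With $\beta=b-m$ we have $\pi_b=2w^2+2(m-\beta)w+\beta^2-2v$. The integrals of $\pi_b$, $w\pi_b$ and $w^2\pi_b$ are therefore $\beta^2$, $-2\beta v$ and $v(3+b^2)$. Since $4v\le2$,

$$\int(c_0+c_1w)^2\pi_b\,d\mu_m=(c_0\beta-2c_1v)^2+c_1^2v\,(3+b^2-4v)\ge0 .$$

So $\mu_m$ is stable.

Now let $\mu\in\mathcal Z$. Its moments satisfy $\max\{m^2,(1+m^2)/2\}\le y\le4$. Both endpoints are second moments of stable measures with mean $m$. For the lower endpoint take $\mu_m$ if $|m|<1$, and the point mass at $m$ otherwise. For the upper endpoint take a measure on $\{-2,2\}$. Hence some stable $\mu'$ has the same moments as $\mu$ up to degree two.

Suppose that $G\subset C$ and $p=\sum_gg\,\sigma_g\in\mathcal K_G^4\cap\mathbf R_2[x]$. For constant $g$, the term $g\sigma_g$ is non-negative. For non-constant $g$, the multiplier $\sigma_g$ is a sum of squares $\ell^2$ of affine functions, and each $\ell^2\mu'$ is a non-negative multiple of a measure in $\mathcal Z$. Thus $\int p\,d\mu=\int p\,d\mu'\ge0$, and so $p\in C$.

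By induction, every $G$ that can be reached satisfies $\mathcal K^2_G\subseteq C$. Hence $h_G(f)\le\int x^2d\mu_0=1/2$, and the constraint $2x^2-1$ gives equality.

By Theorem 1, this instance is solved in the limit by perturbed DIGS-A with $r=3$. It is also solved by perturbed DIGS-B with $r=2$, although no variable is binary.

## 3 The Special Case of Binary Polynomial Programs

Suppose that all variables are binary and $r$ is even. The box constraints then leave the cones of DIGS-B unchanged, since $2(1\pm x_j)=(1\pm x_j)^2+(1-x_j^2)$. Theorem 1 therefore applies to every feasible binary polynomial program, with $r$ any positive even number that is at least the degree of the program.

Almost surely, after finitely many iterations, $\rho$ is the smallest value of $f$ on $\{-1,1\}^n$ that is at least $\nu_s$. If the minimizer is unique, Corollary 1 shows that rounding the linear moments eventually produces it.

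### 3.1 Optimality of DIGS-B

We return to the question of [8, Theorems 1 and 2]: when does a zero subproblem value certify optimality? The answer below needs no perturbation and also allows continuous variables. Its proof is a truncated form of the classical argument that pure states are multiplicative; see [5].

**Theorem 4** *Under Assumption 1, consider DIGS-B with any $J$ and any admissible $G$. Let $Y$ be an extreme point of $\mathcal Y_G$ at which the subproblem has value zero. Then $Y$ is evaluation at a point $a\in S$. If $Y$ is also dual optimal for the master with objective $f$, then $h_G(f)=f(a)=\rho$. In particular, this holds if the dual optimal solution is unique and the subproblem has value zero there.*

*Proof* Fix $j$, and let

$$E=\mathbf R_r[x]+x_j\mathbf R_r[x],\qquad D=(1+x_j)C_G+(1-x_j)C_G .$$

The linear map $(p,p')\mapsto(1+x_j)p+(1-x_j)p'$ from $\mathbf R_r[x]^2$ is onto $E$, and $1$ is interior to $C_G$. Hence $1$ is interior to $D$ in $E$.

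Since the subproblem has value zero, $Y\ge0$ on $D\cap\mathbf R_r[x]$. The subspace $\mathbf R_r[x]$ meets the interior of $D$. By the Hahn–Banach theorem, $Y$ extends to a functional $\tilde Y$ on $E$ that is non-negative on $D$.

The functionals $Y_\pm(p)=\tilde Y((1\pm x_j)p)$ are non-negative on $C_G$, and $Y_++Y_-=2Y$. As $\mathcal Y_G$ is a base of the dual cone of $C_G$, the point $Y$ spans an extreme ray of that cone. Therefore $Y_+=Y_+(1)\,Y$. Evaluating at $x_j$ gives

$$Y(x_j)+Y(x_j^2)=(1+Y(x_j))\,Y(x_j),$$

that is, $V_j=0$.

This holds for every $j$, so Lemma 1 gives $Y(q)=q(a)$ for all $q\in\mathbf R_r[x]$. Since $Y\ge0$ on $G_0$, we have $a\in S$. If $Y$ is optimal, then $\rho\le f(a)=h_G(f)\le\rho$. □

### 3.2 Example for the Binary Case

An arbitrary dual optimal solution is not enough. The next example shows that the perturbation in Theorem 1 and the extreme point in Theorem 4 cannot simply be omitted.

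*Example 2* Let $r\ge4$ be even and $n\ge r+3$ be odd. Minimize $f=(x_1+\dots+x_n)^2/n^2$ over $\{-1,1\}^n$, with $G_0=\{1,\,1\pm x_j,\,\pm(1-x_j^2):1\le j\le n\}$. Then $\rho=1/n^2$.

Grigoriev [9] and Laurent [17] showed that there is a linear functional $Z$ on $\mathbf R_{n-1}[x]$ with the following properties: $Z(1)=1$, $Z(f)=0$, $Z\ge0$ on $\Sigma_{n-1}$, and $Z=0$ on $(1-x_j^2)\mathbf R_{n-3}[x]$ for all $j$.

Replace each factor $1\pm x_j$ by $\frac12(1\pm x_j)^2+\frac12(1-x_j^2)$. This shows that $Z\ge0$ on $D_{G_0}$, both for DIGS-A and for DIGS-B. Since $f$ is a square, the restriction of $Z$ to $\mathbf R_r[x]$ is dual optimal, and its subproblem has value zero. Without perturbation, both schemes may therefore stop at once with the bound $0<\rho$.

### 3.3 Comparison with Lift-and-Project and Other Methods

The closest convergence theory for continuous variables is that of Kojima and Tunçel [13,14], with iteration bounds by Kojima and Takeda [12]. They show that successive relaxations of a compact set defined by quadratic inequalities converge to its convex hull. Higher degrees are handled by introducing extra variables, and each round treats a whole family of directions.

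The concave quadratic in Step 1 of Theorem 2 plays the role of the touching balls in their proofs. Our result differs in three ways. It works with the original variables in any degree. It adds one inequality per iteration. For DIGS-A it uses only SOS multipliers, with no products of valid inequalities; identity (3) compensates for their absence, and Example 1 shows that this has a limit.

For binary linear programs, the algorithm of Balas, Ceria, and Cornuéjols [2] is finite under a specific ordering rule, which [8, Theorem 3] adapts to polynomials. Theorem 1 needs no ordering rule, but it does not assert finite termination.

The idea of separating points other than the optimal one is due to earlier work. Owen and Mehrotra [20] cut at all near-optimal vertices of a mixed-integer relaxation. Bienstock, Chen, and Muñoz [3] prove convergence of a closure that applies distance-oracle cuts at all extreme points. The perturbation in Algorithm 1 can be seen as a way of sampling one near-optimal point.

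Bounded-degree hierarchies [6,16] fix the size of the semidefinite block, while the degree of the certifying identity grows. Disjunctive SOS [1] fixes the degree and refines a covering of space by regions. In DIGS the degree is fixed and every inequality is valid on all of $S$. Chains of such inequalities are dynamic proofs in the sense of Grigoriev, Hirsch, and Pasechnik [10]. Fawzi, Malinowski, Fawzi, and Fawzi [7] search for them by reinforcement learning, and Theorem 3 gives a search with a guarantee.

## 4 Conclusion

For feasible polynomial programs with box constraints, dynamic inequality generation converges at fixed degree once the master objective is slightly perturbed. DIGS-B needs only the degree of the program (at least two), even with continuous variables. DIGS-A needs a degree larger than that of the objective, and can fail otherwise. DIGS-A⁺ converges in degree two.

Our iteration bounds are exponential in the dimension, and we do not claim that they describe practical performance. Two questions remain open: whether DIGS-A⁺ converges in every degree, and whether perturbed DIGS-B attains the exact value after finitely many iterations on binary programs.
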